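# Analytic approximation of continuous pseudo-contractive and monotone mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we prove that a continuous monotone or pseudo-contractive mapping on a closed convex subset $C$ of an arbitrary real Hilbert space is a uniform limit on $C$ of mappings of the same kind which extend real analytically to neighborhoods of $C$. A continuous pseudo-contractive self-mapping of $C$ with bounded range is a uniform limit of $C^\infty$ pseudo-contractive self-mappings. One prescribed common solution of the fixed point problem and the variational inequality can be retained. On the way, we show that every Lipschitz mapping from a Hilbert space, separable or not, into a Banach space is a uniform limit of real analytic mappings with no larger Lipschitz constant. Examples mark the limits of these results.

**Mathematics Subject Classification:** 47H05; 47H09; 46T20; 41A65.

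**Keywords:** monotone mapping, pseudo-contractive mapping, variational inequality, analytic approximation

## 1. Introduction

Fixed point problems and variational inequalities are usually posed under one-sided inequalities which involve no derivative. Tools such as linearization and the implicit function theorem, however, need smooth data. It is therefore natural to ask whether the data can be smoothed without destroying the inequalities.

Throughout, $H$ is a real Hilbert space, not assumed separable, and $C\subset H$ is nonempty, closed and convex, with metric projection $P_C$. We call $A:C\to H$ *monotone* when

$$\langle Ax-Ay,x-y\rangle\ge0,\qquad x,y\in C,\tag{1.1}$$

and $T:C\to H$ *pseudo-contractive* when $I-T$ is monotone, that is,

$$\langle Tx-Ty,x-y\rangle\le\|x-y\|^2,\qquad x,y\in C.\tag{1.2}$$

We write $F(T)$ for the fixed point set of $T$, and $VI(C,A)$ for the set of $u\in C$ with $\langle Au,v-u\rangle\ge0$ for every $v\in C$.

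Browder [1] approximated fixed points of a nonexpansive mapping by mixing it with a constant anchor, and Moudafi [2] replaced the anchor by a contraction. For a merely continuous monotone $A$, Zegeye [3] used the resolvent $F_r$, where $F_rx$ is the unique $u\in C$ with

$$\langle v-u,\ rAu+u-x\rangle\ge0,\qquad v\in C.\tag{1.3}$$

Let $T_r$ denote the resolvent of $I-T$. To find a point of $F(T)\cap VI(C,A)$, Chamnarnpan and Kumam [4] studied the scheme

$$x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+[(1-\delta_n)I-\alpha_nB]T_{r_n}F_{r_n}x_n,\tag{1.4}$$

where $f$ is a contraction and $B$ is strongly positive. The point of (1.4) is that continuity of $T$ and $A$ replaces the Lipschitz-type hypotheses of earlier work. This raises the question of how far the continuous classes lie from the regular ones:

*Is every continuous monotone or pseudo-contractive mapping a uniform limit of smooth, or at least locally Lipschitz, mappings of the same kind?*

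The uniform distance is the natural one here, since it controls the residuals $\|x-Tx\|$ and $\|x-P_C(x-Ax)\|$ at all points at once.

The usual regularizations do not answer the question. For $C=H$, the Yosida approximants $(I-F_r)/r$ converge to $A$ pointwise. They are Lipschitz, so the convergence cannot in general be uniform, even on a ball (Remark 3.7). Smooth monotone approximants in finite dimensions appear in [5], and approximation in the sense of graphs is studied in [6].

If (1.1) and (1.2) are ignored, continuous mappings on $H$ can be approximated by locally Lipschitz mappings (Lasota and Yorke [7]), by $C^\infty$ mappings (Toruńczyk [8]) and, for separable $H$, by analytic mappings (Kurzweil [9]). These constructions use exact or approximate partitions of unity, which do not preserve the inequalities.

There is a difficulty already for nonexpansive mappings. Real-valued Lipschitz functions have $C^1$ approximants with the same constant (Lasry and Lions [10]) and, for separable $H$, analytic approximants with nearly the same constant (Azagra, Fry and Keener [11]). For vector-valued Lipschitz mappings on separable $H$, Hájek and Johanis [12], building on Moulis [13], obtained $C^\infty$ approximants whose Lipschitz constant may grow by a fixed factor. Such a factor does not preserve nonexpansiveness.

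In this article, we answer the question affirmatively, with analytic approximants, in every Hilbert space (Corollary 3.3). For self-mappings with bounded range, we obtain $C^\infty$ approximants which are again self-mappings (Corollary 3.4). The proof has two parts. Theorem 3.1 smooths a locally Lipschitz mapping with an arbitrarily small loss in its local Lipschitz constants. Theorem 3.2 reduces the continuous pseudo-contractive case to this one. It regards each value $Tx$ as a fixed point of a nonexpansive mapping, and applies Browder's regularization with an anchor and a parameter that depend on $x$.

## 2. Preliminaries

We identify $H$ with $\ell_2(\Gamma)$, with unit vectors $e_i$. Let $Y$ be a real Banach space, and let $H_{\mathbb C}$, $Y_{\mathbb C}$ be the complexifications. "Analytic" means real analytic. We write $B(x,r)$ for open balls and $\operatorname{Lip}(f;W)$ for the Lipschitz constant of $f$ on $W$, and we put

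$$\operatorname{lip}f(x)=\inf_{r>0}\operatorname{Lip}(f;B(x,r)).$$

The distance to the empty set is $+\infty$. We fix a $C^\infty$ function $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$ and $0\le\theta'\le2$.

Let $\mathcal E(Y)$ consist of the mappings $H\to Y$ having a holomorphic extension $H_{\mathbb C}\to Y_{\mathbb C}$ which is bounded on bounded sets. For a $C^1$ mapping $g$ on an open set $W$, put

$$\|g\|_W=\sup_{x\in W}\big(\|g(x)\|+\|Dg(x)\|\big).$$

We call $g$ *approximable* on a bounded open set $W$ if $\inf_{P\in\mathcal E(Y)}\|g-P\|_W=0$. This property is preserved by sums, by $\|\cdot\|_W$-limits and by multiplication by approximable scalar functions. By the Weierstrass theorem, $\theta\circ p$ is approximable on every bounded open set when $p\in\mathcal E(\mathbb R)$.

A $C^\infty$ mapping on an open set $U$ is called *admissible* if $U$ is a countable union of bounded open sets on which it is approximable.

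**Lemma 2.1.** [14] *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

The next lemma is a variant of that of Lasota and Yorke [7].

**Lemma 2.2.** *Let $X_0$ be a closed subset of a metric space $X$, let $z\in X_0$, and let $f:X_0\to Y$ and $\varepsilon:X\to(0,\infty)$ be continuous. There is a locally Lipschitz $b:X\to\operatorname{conv}f(X_0)$ with $b(z)=f(z)$ and $\|b-f\|<\varepsilon$ on $X_0$.*

*Proof.* The open sets $V_c=X\setminus\{x\in X_0:\|f(x)-f(c)\|\ge\varepsilon(x)\}$, $c\in X_0$, cover $X$. Remove $z$ from each $V_c$ with $c\ne z$. Take a locally finite, locally Lipschitz partition of unity $\{\phi_c\}$ subordinate to the resulting cover, and put $b=\sum_c\phi_cf(c)$. □

For finite $\Lambda\subset\Gamma$, let $m_\Lambda(x)=\prod_{i\in\Lambda}x_i^2$, with $m_\emptyset=1$. For $\zeta,h\in H_{\mathbb C}$, expanding $\prod_i(1+|\zeta_i|^2)$ gives

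$$\sum_\Lambda|m_\Lambda(\zeta)|\le e^{\|\zeta\|^2},\qquad\sum_\Lambda|Dm_\Lambda(\zeta)h|\le2\|\zeta\|\,\|h\|\,e^{\|\zeta\|^2}.\tag{2.1}$$

**Lemma 2.3.** *Let $P_\Lambda\in\mathcal E(Y)$ be bounded, uniformly in $\Lambda$, on each bounded subset of $H_{\mathbb C}$. Then $\sum_\Lambda m_\Lambda P_\Lambda\in\mathcal E(Y)$, and its directional derivatives may be computed termwise.*

*Proof.* By (2.1), the series converges absolutely and its partial sums are uniformly bounded on bounded sets. On a complex line, only countably many terms are nonzero. Dominated convergence in Cauchy's formula gives holomorphy and termwise differentiation on that line. A locally bounded mapping which is holomorphic on lines is holomorphic [15]. □

**Lemma 2.4.** *Every open set $O\subset H$ is a countable union of bounded sets of the form $\{p>0\}$ with $p\in\mathcal E(\mathbb R)$.*

*Proof.* For an integer $k\ge1$ and a rational $r>0$, let $\Sigma$ be the set of vectors $c$ with coordinates in $k^{-1}\mathbb Z$ such that $\|c\|\le k$ and $B(c,2r)\subset O$. Each has at most $k^4$ nonzero coordinates, so the number of them with a given support is bounded by a constant $M_k$. By Lemma 2.3, for each integer $l\ge1$ the function

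$$p(x)=\sum_{c\in\Sigma}m_{\operatorname{supp}c}(x)\,e^{l(r^2-\|x-c\|^2)}-1$$

belongs to $\mathcal E(\mathbb R)$.

Suppose that $x\notin\bigcup_{c\in\Sigma}B(c,2r)$. For $c\in\Sigma$ we have $\|x-c\|\ge\max\{2r,\|x\|-k\}$, and hence $\|x-c\|^2-r^2\ge\kappa(1+\|x\|^2)$ for some $\kappa=\kappa(k,r)>0$. Thus

$$p(x)+1\le M_k\exp\big(\|x\|^2-l\kappa(1+\|x\|^2)\big)\le1$$

whenever $l\ge l_0(k,r)$. For these $l$, the set $\{p>0\}$ is a bounded subset of $O$.

Conversely, let $x\in O$. Choose a rational $r>0$ with $B(x,3r)\subset O$, and a finitely supported rational vector $c$ with $\operatorname{supp}c\subset\operatorname{supp}x$ and $\|x-c\|<r$. Then $c\in\Sigma$ for some $k$, and $p(x)>0$ for all large $l$. □

Suppose that an open set $U$ is covered by countably many open subsets. Lemma 2.4 gives $p_1,p_2,\ldots\in\mathcal E(\mathbb R)$ whose positivity sets are bounded and form a refinement of this cover. Put

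$$\Omega_n=\bigcup_{j\le n}\{p_j>2^{-n}\},\qquad u_n=1-\prod_{j\le n}\big(1-\theta(2^np_j-1)\big).\tag{2.2}$$

The bounded open sets $\Omega_n$ increase to $U$. We have $0\le u_n\le1$, and $u_k=1$ on $\Omega_n$ for $k>n$. Both $u_n$ and $Du_n$ vanish outside $\Omega_n$. Moreover, $u_n$ is approximable on every bounded open set, and $\|u_n\|_H<\infty$.

The following lemma adapts the successive corrections of Whitney [16] and the weighted Gaussian kernels of Kurzweil [9].

**Lemma 2.5.** *Let $g:U\to Y$ be admissible and let $\delta:U\to(0,\infty)$ be continuous. There is an analytic $\tilde g:U\to Y$ with $\|g-\tilde g\|+\|Dg-D\tilde g\|\le\delta$ on $U$.*

*Proof.* Apply (2.2) to a countable open cover on whose members $g$ is approximable and $\delta$ is bounded away from zero. Choose $\delta_n\in(0,1]$ with $\delta_n\le\delta$ on $\Omega_n$.

**Step 1.** We show that $g$ is approximable on $\Omega_n$.

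For $j\le n+1$, put $\theta_j=\theta(2^{n+1}p_j-1)$ and $\phi_j=\theta_j\prod_{l<j}(1-\theta_l)$. Both $\phi_j$ and $D\phi_j$ vanish outside $\{p_j>0\}$, so

$$\|\phi_j(g-P)\|_{\Omega_n}\le\|\phi_j\|_H\,\|g-P\|_{\{p_j>0\}},\qquad P\in\mathcal E(Y).$$

Thus $\phi_jg$ is approximable on $\Omega_n$. The claim follows because $\sum_j\phi_j=u_{n+1}=1$ there.

**Step 2.** We approximate $1-u_n$ by entire functions which are small on suitable complex open sets.

Choose $c_j>0$ with $c_j|p_j(\zeta)|^2\le2^{-j}$ for $\|\zeta\|\le j$. Then $\omega(\zeta)=\sum_jc_j(\operatorname{Im}p_j(\zeta))^2$ is continuous on $H_{\mathbb C}$ and vanishes on $H$. The open sets

$$Z_n=\Big\{\zeta\in H_{\mathbb C}:\ \|\zeta\|<n,\ \ \max_{j\le n}c_j\big(\operatorname{Re}p_j(\zeta)-2^{1-n}\big)_+^2>\omega(\zeta)+\tfrac1n\Big\}$$

increase, and their union contains $U$.

Fix $n$. The function $\vartheta(s)=1-\theta(2^ns-1)$ vanishes for $s\ge2^{1-n}$. Hence the entire function $\vartheta_\tau(y)=\sqrt{\tau/\pi}\int_{\mathbb R}\vartheta(s)e^{-\tau(y-s)^2}ds$ satisfies

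$$|\vartheta_\tau(y)|\le\exp\big(\tau(\operatorname{Im}y)^2-\tau(\operatorname{Re}y-2^{1-n})_+^2\big).$$

As $\tau\to\infty$, it tends to $\vartheta$ uniformly on $\mathbb R$, together with its first derivative. Therefore $v_{n,\tau}=\prod_{j\le n}\vartheta_{c_j\tau}\circ p_j\in\mathcal E(\mathbb R)$ satisfies

$$\lim_{\tau\to\infty}\|v_{n,\tau}-(1-u_n)\|_{\Omega_{n+1}}=0,\qquad|v_{n,\tau}|\le e^{-\tau/n}\ \text{ on }Z_n.\tag{2.3}$$

**Step 3.** We construct $\tilde g$.

Choose $P_1\in\mathcal E(Y)$ close to $g$ in $\|\cdot\|_{\Omega_1}$, and put $r_1=g-P_1$. Given $P_n$, first choose $P\in\mathcal E(Y)$ close to $g-P_n$ in $\|\cdot\|_{\Omega_{n+1}}$, and then choose $\tau$ large. Put

$$P_{n+1}=P_n+v_{n,\tau}P,\qquad r_{n+1}=(1-u_n)(g-P_n)-v_{n,\tau}P.$$

By Step 1 and (2.3), we can arrange for every $n$ that

$$\|r_n\|_{\Omega_n}\le\frac{2^{-n}\delta_n}{1+\|u_n\|_H},\qquad\sup_{Z_n}\|P_{n+1}-P_n\|\le2^{-n}.$$

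The sequence $\{P_n\}$ converges uniformly on each $Z_k$, so its limit $\tilde g$ is analytic on $U$. Since $u_nu_k=u_k$ for $k<n$, induction gives

$$g-P_{n+1}=u_n(g-P_n)+r_{n+1}=\sum_{k\le n}u_kr_k+r_{n+1}.$$

Thus $g-\tilde g=\sum_ku_kr_k$. The $k$th term vanishes with its derivative outside $\Omega_k$, and $\|u_kr_k\|_U\le2^{-k}\delta_k$. Summation gives the required estimate. □

The next lemma is the main tool. Moulis [13] cut off the coordinates of a vector according to the size of its tails in a fixed basis. We order the coordinates by their magnitude instead, which needs no separability. We also cut off on a logarithmic scale, which nearly preserves the Lipschitz constant. As in [8], the resulting mapping depends locally only on the norm and on finitely many coordinates.

**Lemma 2.6.** *Let $f:H\to Y$ be bounded and continuous, and let $R,\epsilon>0$. There is an admissible $g:H\to Y$ with $g(0)=f(0)$ such that, for $\|x\|<R$,*

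$$g(x)\in\overline{\operatorname{conv}}\,f(B(x,\epsilon)),\qquad\|Dg(x)\|\le(1+\epsilon)\operatorname{Lip}(f;B(x,\epsilon)).\tag{2.4}$$

*Proof.* **Step 1.** We construct a locally finite-dimensional mapping close to the identity.

Let $\rho$ be a bounded, odd, nondecreasing $C^\infty$ function, concave on $[0,\infty)$, with $\rho(s)=s$ for $|s|\le1$. For $t\ne0$, put $\varphi(t,s)=s^2-t^2\rho(s/t)^2$ and

$$q(t,x)=\sum_jt^2\rho(x_j/t)^2=\|x\|^2-\sum_j\varphi(t,x_j).$$

Since $\varphi(t,s)=0$ for $|s|\le|t|$, the last sum is locally finite, and $q$ is $C^\infty$ for $t\neq0$. It is even in $t$, and tends to zero as $t\to0$ by dominated convergence. From $0\le\rho'\le1$, and $s\rho'(s)\le\rho(s)$ for $s\ge0$, we get

$$0\le t\,\partial_tq\le2q,\qquad\|D_xq\|\le2\sqrt q.$$

Write $q_i=q_i(x)=q(x_i,x)$, with $q_i=0$ if $x_i=0$. For $x_i\ne0$, these bounds give

$$|x_i|\,|Dq_i(x)h|\le2q_i|h_i|+2|x_i|\sqrt{q_i}\,\|h\|.\tag{2.5}$$

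We also have

$$\sum_{i:\,q_i\le u}x_i^2\le u,\qquad u>0.\tag{2.6}$$

Indeed, if this sum is nonzero, let $i_0$ be an index in it with $|x_{i_0}|$ largest. The sum is at most $\sum_{|x_j|\le|x_{i_0}|}x_j^2\le q_{i_0}\le u$.

Choose an integer $M\ge1$ with $4/M+4\sqrt{e/M}\le\epsilon/2$, and put $a=\epsilon^2e^{-M}/4$. Define

$$\chi(u)=\theta\big(M^{-1}\log(u/a)\big),\qquad\gamma(u)=\theta(2u/a-1),\qquad\Psi x=\sum_i\chi(q_i)x_ie_i,$$

where $\chi(u)=0$ for $u\le0$. Both $\chi$ and $\gamma$ vanish for $u\le a/2$, and $\chi(u)=0$ whenever $\gamma(u)<1$.

The open sets $W_n=\{x:\|x\|<n,\ q(1/n,x)<a/2\}$ cover $H$, and

$$x\in W_n,\quad|x_i|\le1/n\quad\Longrightarrow\quad q_i<a/2.\tag{2.7}$$

Given $x^0\in W_n$, let $\Lambda=\{i:|x_i^0|>1/(2n)\}$, a finite set. For $x$ near $x^0$, we have $x_i\ne0$ if $i\in\Lambda$, and $q_i<a/2$ if $i\notin\Lambda$. In particular, $\Psi$ is $C^\infty$.

By (2.6), $\|\Psi x-x\|\le\epsilon/2$. Next, $0\le\chi'(u)\le2/(Mu)$ for $u>0$, and $\chi'$ vanishes outside $(a,ae^M)$. By (2.6), the indices with $ae^{l-1}<q_i\le ae^l$ contribute at most $e$ to $\sum_ix_i^2/q_i$. Thus (2.5) yields

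$$\|D\Psi(x)\|\le1+\frac4M+\frac4M\Big(\sum_{a<q_i\le ae^M}\frac{x_i^2}{q_i}\Big)^{1/2}\le1+\frac\epsilon2.\tag{2.8}$$

**Step 2.** We define $g$ and prove (2.4).

Let $\xi$ be a random variable with a $C^\infty$ density supported in $[-1,1]$, and let $\Delta_0$ be the unit mass at $0\in\mathbb R$. For a small $\eta>0$, put

$$\nu(t,u)=(1-\gamma(u))\Delta_0+\gamma(u)\operatorname{Law}\big(t\chi(u)+\eta t^2\xi\big),\qquad g(x)=\int f\,d\bigotimes_i\nu(x_i,q_i(x)).$$

Near $x^0$, all factors with $i\notin\Lambda$ equal $\Delta_0$, so this is a Bochner integral over $\mathbb R^\Lambda$. For $t\ne0$, the measure $\nu(t,u)$ is a $C^\infty$ function of $(t,u)$ in the total variation norm. The integral is a bounded multilinear function of the factors. Hence $g$ is $C^\infty$. Clearly $g(0)=f(0)$.

Let $\gamma_i=\gamma(q_i)$, and let $\xi_i$ be independent copies of $\xi$. Since $(\Psi x)_i=0$ when $\gamma_i<1$, we have, near $x^0$,

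$$g(x)=\sum_{\Lambda'\subset\Lambda}\ \prod_{i\in\Lambda'}\gamma_i\prod_{i\in\Lambda\setminus\Lambda'}(1-\gamma_i)\ \mathbb E\,f\Big(\Psi x+\eta\sum_{i\in\Lambda'}x_i^2\xi_ie_i\Big).\tag{2.9}$$

Let $\|x\|<R$ and $\eta R^2<\epsilon/2$. All arguments of $f$ in (2.9) lie within $\epsilon/2+\eta R^2<\epsilon$ of $x$. This proves the first part of (2.4).

Suppose that $L=\operatorname{Lip}(f;B(x,\epsilon))$ is finite. We vary the arguments of $f$ and the weights separately. By (2.8), the arguments are Lipschitz near $x$ with constant $1+\epsilon/2+2\eta R$. When they are held fixed, (2.9) is affine in each $\gamma_i\in[0,1]$, with slope of norm at most $L\eta x_i^2$. Since $0\le\gamma'\le4/a$ and $\gamma'(u)=0$ for $u\ge a$, (2.5) gives

$$\sum_{i\in\Lambda}x_i^2\,|D\gamma_i(x)h|\le(8R+8R^2a^{-1/2})\|h\|.$$

Therefore

$$\|Dg(x)\|\le L\big(1+\epsilon/2+\eta(10R+8R^2a^{-1/2})\big).$$

This proves (2.4) for a sufficiently small $\eta$ depending only on $R$ and $\epsilon$.

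**Step 3.** We show that $g$ is approximable on each $W_n$.

Let $\beta:\mathbb R\to[0,1]$ be $C^\infty$, with $\beta(t)=0$ for $|t|\le1/(2n)$ and $\beta(t)=1$ for $|t|\ge1/n$. For $x\in H$ and $s\in\mathbb R$, define

$$\Phi(x,s)=\int f\,d\bigotimes_i\Big[(1-\beta(x_i))\Delta_0+\beta(x_i)\,\nu\Big(x_i,\ s-\sum_j\varphi(x_i,x_j)\Big)\Big],$$

where the $i$th factor is $\Delta_0$ if $x_i=0$. By (2.7), $g(x)=\Phi(x,\|x\|^2)$ on $W_n$.

The value $\Phi(x,s)$ does not change when coordinates of modulus at most $1/(2n)$ are replaced by zero. For finite $\Lambda$, the restriction of $\Phi$ to $\mathbb R^\Lambda\times\mathbb R$ is $C^\infty$. On a ball of given radius about the origin, its derivatives up to order two have bounds depending on $\Lambda$ only through $|\Lambda|$. This is because $f$ is bounded and the formula for the measure is symmetric in the indices.

Let $x_\Lambda$ be the projection of $x$ onto $\mathbb R^\Lambda$, and put

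$$\Phi_\Lambda(x_\Lambda,s)=\sum_{\Lambda'\subset\Lambda}(-1)^{|\Lambda\setminus\Lambda'|}\Phi(x_{\Lambda'},s).$$

If $|x_i|\le1/(2n)$ for some $i\in\Lambda$, the terms cancel in pairs. Hence $\Phi_\Lambda=m_\Lambda G_\Lambda$, where $G_\Lambda$ is $C^\infty$ and has bounds of the same kind. A point of $W_n$ has at most $4n^4$ coordinates of modulus greater than $1/(2n)$. By inclusion and exclusion, we obtain the locally finite expansion

$$g(x)=\sum_{|\Lambda|\le4n^4}m_\Lambda(x)\,G_\Lambda(x_\Lambda,\|x\|^2),\qquad x\in W_n.$$

Multiply each $G_\Lambda$ by a compactly supported radial cutoff, of fixed smooth profile, equal to one on the ball of radius $2n^2$. Then convolve with a Gaussian of small variance, the same for all $\Lambda$, and call the result $\tilde G_\Lambda$. The mappings $P_\Lambda(x)=\tilde G_\Lambda(x_\Lambda,\|x\|^2)$, $|\Lambda|\le4n^4$, satisfy the hypothesis of Lemma 2.3.

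The dimensions and the $C^2$ bounds are uniform in $\Lambda$. So, given $\kappa>0$, we can choose the variance so that each $P_\Lambda$ is within $\kappa$ of $G_\Lambda(x_\Lambda,\|x\|^2)$ in $\|\cdot\|_{W_n}$. By (2.1),

$$\Big\|g-\sum_{|\Lambda|\le4n^4}m_\Lambda P_\Lambda\Big\|_{W_n}\le(1+2n)e^{n^2}\kappa.$$

Thus $g$ is admissible. □

## 3. Approximation theorems

We first treat locally Lipschitz mappings, and then pass to continuous pseudo-contractive and monotone mappings.

**Theorem 3.1.** *Let $U$ be an open subset of a real Hilbert space $H$, let $z\in U$, and let $f$ be a locally Lipschitz mapping from $U$ into a Banach space $Y$. Let $\delta,\ell:U\to(0,\infty)$ be continuous, with $\operatorname{lip}f<\ell$. Then there is $g:U\to Y$ such that*

$$\|g(x)-f(x)\|<\delta(x),\qquad\|Dg(x)\|<\ell(x),\qquad x\in U.\tag{3.1}$$

*The mapping $g$ can be chosen with either one of the following properties:*

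(a) *$g$ is analytic;*

(b) *$g$ is $C^\infty$, $g(U)\subset\overline{\operatorname{conv}}\,f(U)$ and $g(z)=f(z)$.*

*Proof.* By translation, assume that $z=0$. Let $O_n$ be the interior of the set of $x\in U$ such that $\|x\|<n$, $\delta(x)>1/n$, $B(x,2/n)\subset U$, and

$$\sup_{B(x,1/n)}\|f\|\le n,\qquad\operatorname{Lip}(f;B(x,1/n))\le\min\{n,\ \ell(x)-2/n\}.$$

These sets increase to $U$. Apply (2.2) to this cover, and choose $n_j$ with $\Omega_j\subset O_{n_j}$. The functions $\psi_j=u_j-u_{j-1}$, with $u_0=0$, form a partition of unity on $U$. Both $\psi_j$ and $D\psi_j$ vanish outside $\Omega_j$, and $\psi_j=0$ on $\Omega_k$ for $j\ge k+2$.

Define $f_j=0$ outside $U$, and

$$f_j=\min\{1,\ n_j\operatorname{dist}(\cdot,H\setminus U)\}\,\frac{n_jf}{\max\{n_j,\|f\|\}}\quad\text{on }U.$$

This mapping is bounded and continuous, and it agrees with $f$ on $B(x,1/n_j)$ for each $x\in O_{n_j}$. Choose $\epsilon_j>0$ with

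$$n_j\epsilon_j(1+\|\psi_j\|_H)\le2^{-j}/n_j.\tag{3.2}$$

Let $g_j$ be given by Lemma 2.6 for $f_j$, $R=n_j$ and $\epsilon=\epsilon_j$, and put $g=\sum_j\psi_jg_j$. The sum is finite on each $\Omega_k$, so $g$ is admissible. It also has property (b).

Fix $x\in U$, and let $n$ be least with $x\in O_n$. If $x\in\Omega_j$, then $n_j\ge n$ and $\epsilon_j\le1/n_j$, so (2.4) gives

$$\|g_j(x)-f(x)\|\le n\epsilon_j,\qquad\|Dg_j(x)\|\le\ell(x)-2/n+n\epsilon_j.$$

Since $\sum_jD\psi_j=0$ on $U$,

$$Dg(x)h=\sum_j\psi_j(x)Dg_j(x)h+\sum_j(D\psi_j(x)h)\,(g_j(x)-f(x)).$$

By (3.2), we get $\|g(x)-f(x)\|\le1/n<\delta(x)$ and $\|Dg(x)\|\le\ell(x)-1/n$. This proves case (b). For case (a), apply Lemma 2.5 to $g$ with the continuous tolerance $\frac12\min\{\delta-\|g-f\|,\ \ell-\|Dg\|\}$. □

A continuous function $\ell>\operatorname{lip}f$ always exists, by a partition of unity, because $\operatorname{lip}f$ is locally bounded.

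**Theorem 3.2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $z\in C$, and let $T:C\to H$ be continuous and pseudo-contractive. Let $\varepsilon:H\to(0,1]$ be continuous, and put $K=\overline{\operatorname{conv}}\,T(C)$. Then there are an open set $U\supset C$ and a mapping $S:U\to H$ such that*

$$\|Sx-Tx\|\le\varepsilon(x),\qquad x\in C,\tag{3.3}$$

$$\langle DS(x)h,h\rangle\le(1+\varepsilon(x))\|h\|^2,\qquad x\in U,\ h\in H.\tag{3.4}$$

*The mapping $S$ can be chosen with either one of the following properties:*

(a) *$S$ is analytic;*

(b) *$S$ is $C^\infty$, $S(U)\subset K$ and $Sz=Tz$.*

*In both cases, one can take $U=H$ if $T(C)$ is bounded.*

*Proof.* We treat the two cases together. "Smooth" means analytic in case (a) and $C^\infty$ in case (b). There are four steps.

**Step 1.** We choose a nonexpansive representation of $T$, an anchor and a parameter.

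We use Minty's change of variables [17]. By (1.2),

$$\|(2x-Tx)-(2y-Ty)\|^2-\|Tx-Ty\|^2=4\big(\|x-y\|^2-\langle Tx-Ty,x-y\rangle\big)\ge0.$$

Thus $2x-Tx\mapsto Tx$ is well defined and nonexpansive. Extending it by Lemma 2.1 and composing with $P_K$, we obtain a nonexpansive $N:H\to K$ with

$$Tx=N(2x-Tx),\qquad x\in C.\tag{3.5}$$

The mapping $J=(I+N)/2$ is also nonexpansive.

By Lemma 2.2 and Theorem 3.1, there is a smooth $b:H\to H$ with $\|b-T\|<\varepsilon/2$ on $C$ and $\operatorname{dist}(b(x),K)\le1$ on $H$. In case (b), we also require $b(H)\subset K$ and $b(z)=Tz$. The mapping $b$ need not be pseudo-contractive.

Put $R=2+\operatorname{diam}K$ if $K$ is bounded, and $R=2$ otherwise. Define

$$\mu=\frac{\varepsilon}{8(\|Db\|+2R+3)},\qquad\sigma_0(x)=\sum_{k\ge1}2^{-k-1}\min\big\{1,\operatorname{dist}(x,\{\mu\le2^{-k}\})\big\}.$$

The finitely many terms with $2^{-k}>\mu(x)$ vanish near $x$. Hence $0<\sigma_0\le\mu$ and $\operatorname{lip}\sigma_0\le\mu$. Theorem 3.1, with $\delta=\sigma_0$ and $\ell=2\mu$, gives an analytic $\sigma$ with $0<\sigma<2\mu$ and $\|D\sigma\|<2\mu$. Consequently,

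$$\sigma(1+\|Db\|)+2(R+1)\|D\sigma\|\le\varepsilon/4.\tag{3.6}$$

Put $\lambda=\sigma^2$. Then $0<\lambda\le\varepsilon^2/16$, and $\lambda$ is Lipschitz with constant at most $1/(R+1)$.

**Step 2.** We regularize the fixed point equation (3.5).

Put

$$w(x,t)=2x-(1-\lambda(x))t-\lambda(x)b(x).$$

The mapping $t\mapsto N(w(x,t))$ is a contraction with constant $1-\lambda(x)$. Its fixed point $t_0(x)$ lies in $K$ and depends continuously on $x\in H$. For $x\in C$, comparison with (3.5) gives

$$\|t_0(x)-Tx\|\le(1-\lambda(x))\|t_0(x)-Tx\|+\lambda(x)\|b(x)-Tx\|.$$

Therefore, however small $\lambda(x)$ is,

$$\|t_0(x)-Tx\|\le\|b(x)-Tx\|<\varepsilon(x)/2.\tag{3.7}$$

It follows that the open set $U=\{x:\|t_0(x)-b(x)\|<R\}$ contains $C$. If $K$ is bounded, then $U=H$.

**Step 3.** We replace $N$ by a smooth mapping and define $S$.

Put $\delta(y)=\lambda(Jy)^2/16$. By Theorem 3.1, there is a smooth $\tilde N:H\to H$ with

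$$\|\tilde N-N\|<\delta,\qquad\|D\tilde N\|<1+\delta.$$

In case (b), we also require $\tilde N(H)\subset K$ and $\tilde N(2z-Tz)=Tz$.

Fix $x\in U$, and write $\lambda$, $t_0$, $b$ for the values at $x$. Since $N(w(x,t_0))=t_0$, we have

$$Jw(x,t_0)=x+\tfrac\lambda2(t_0-b).$$

If $\|t-t_0\|\le\lambda$, then $\|Jw(x,t)-x\|\le(R+1)\lambda$. By the Lipschitz bound in Step 1, $\lambda(Jw(x,t))\le2\lambda(x)$, and so

$$\delta(w(x,t))\le\lambda^2/4.\tag{3.8}$$

On the closed ball $\|t-t_0\|\le\lambda$, the mapping $t\mapsto\tilde N(w(x,t))$ therefore has Lipschitz constant at most

$$(1+\lambda^2/4)(1-\lambda)\le1-\lambda/2.$$

It moves the center by at most $\lambda^2/4$, so it maps the ball into itself. Let $Sx$ be its unique fixed point in the ball. Then

$$Sx=\tilde N(w(x,Sx)),\qquad\|Sx-t_0(x)\|\le\lambda(x)/2.\tag{3.9}$$

At $w(x,Sx)$ we have $(1-\lambda)\|D\tilde N\|<1$, so $I+(1-\lambda)D\tilde N$ is invertible. The implicit function theorem, in its analytic or $C^\infty$ form, gives a smooth local solution of the equation in (3.9) through $(x,Sx)$. Since $t_0$ and $\lambda$ are continuous and $Sx$ is interior to the ball, this solution remains in the corresponding balls near $x$. By uniqueness it equals $S$, so $S$ is smooth.

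Inequality (3.3) follows from (3.7) and (3.9). In case (b), $S(U)\subset\tilde N(H)\subset K$. Moreover, $t_0(z)=b(z)=Tz$ and $\tilde N(w(z,Tz))=Tz$, so $Sz=Tz$.

**Step 4.** We prove (3.4).

Let $x\in U$, $\|h\|=1$ and $k=DS(x)h$. Differentiating (3.9), we get

$$k=D\tilde N(w(x,Sx))\big(2h+r-(1-\lambda)k\big),$$

where

$$r=(D\lambda(x)h)(Sx-b)-\lambda\,Db(x)h.$$

Since $D\lambda=2\sigma D\sigma$ and $\|Sx-b\|\le R+1$, (3.6) gives $\|r\|\le\sigma\varepsilon/4$. By (3.8),

$$(1+\lambda^2/4)^{-2}\|k\|^2\le\|2h+r-(1-\lambda)k\|^2.$$

We have $(1+\lambda^2/4)^{-2}-(1-\lambda)^2\ge2\lambda-\frac32\lambda^2\ge\lambda$. Expanding the square, we obtain

$$\lambda\|k\|^2+2(1-\lambda)\langle2h+r,k\rangle\le\|2h+r\|^2.$$

Hence

$$4(1-\lambda)\langle h,k\rangle\le(2+\|r\|)^2+2\|r\|\,\|k\|-\lambda\|k\|^2\le(2+\|r\|)^2+\frac{\|r\|^2}{\lambda}.$$

Each of $\lambda$, $\|r\|$ and $\|r\|^2/\lambda$ is at most $c=\varepsilon(x)^2/16\le1/16$. Thus

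$$\langle h,k\rangle\le\frac{4+6c}{4(1-c)}\le1+3c\le1+\varepsilon(x).$$

This is (3.4). □

To remove the defect $\varepsilon$ in (3.4), we use the analytic mapping $Qx=x/\sqrt{1+\|x\|^2}$. It satisfies $\|Qx\|\le1$, its derivative is self-adjoint, and

$$(1+\|x\|^2)^{-3/2}\|h\|^2\le\langle DQ(x)h,h\rangle\le\|h\|^2.\tag{3.10}$$

**Corollary 3.3.** *Let $A:C\to H$ be continuous and monotone, let $z\in C$ and let $\epsilon\in(0,1]$. There are an open set $U\supset C$ and an analytic $\tilde A:U\to H$, strictly monotone on every convex subset of $U$, such that*

$$\tilde Az=Az,\qquad\sup_{x\in C}\|\tilde Ax-Ax\|\le\epsilon.$$

*One can take $U=H$ if $C=H$, or if $C$ and $A(C)$ are bounded.*

*Consequently, a mapping $C\to H$ is continuous and monotone (respectively, pseudo-contractive) if and only if it is a uniform limit of monotone (respectively, pseudo-contractive) mappings on $C$, each extending analytically to a neighborhood of $C$.*

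*Proof.* Apply Theorem 3.2(a) to $T=I-A$ with $\varepsilon(x)=\frac\epsilon8(1+\|x\|^2)^{-3/2}$, and put $A_1=I-S+\frac\epsilon4Q$. Then $\|A_1-A\|\le3\epsilon/8$ on $C$. By (3.4) and (3.10), $\langle DA_1(x)h,h\rangle\ge\varepsilon(x)\|h\|^2$ on $U$. Integration along segments gives strict monotonicity. Take $\tilde A=A_1+Az-A_1z$.

The pseudo-contractive case follows on taking $A=I-T$. Conversely, uniform limits preserve continuity, (1.1) and (1.2). □

For self-mappings, we use case (b) instead.

**Corollary 3.4.** *Let $T:C\to C$ be continuous and pseudo-contractive, let $z\in C$ and let $\kappa\in(0,1)$. There are an open set $U\supset C$ and a $C^\infty$ mapping $\tilde T:U\to C$ with $\tilde Tz=Tz$ such that, for $x,y\in C$,*

$$\|\tilde Tx-Tx\|\le\kappa(1+\|Tx-Tz\|),\qquad\langle\tilde Tx-\tilde Ty,x-y\rangle\le(1-\kappa^2)\|x-y\|^2.$$

*If $T(C)$ is bounded, then $T$ is a uniform limit on $C$ of $C^\infty$ pseudo-contractive mappings from $H$ into $C$.*

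*Proof.* Apply Theorem 3.2(b) with $\varepsilon\equiv\kappa$, and put $\tilde T=(1-\kappa)S+\kappa Tz$. Its values lie in $K\subset C$. The first inequality follows from (3.3). By (3.4), the second holds on every convex subset of $U$. If $T(C)$ is bounded, then $U=H$, and we let $\kappa\to0$. □

Together, the last two corollaries apply to the problem studied in [4].

**Corollary 3.5.** *Let $T:C\to C$ be continuous and pseudo-contractive with bounded range, and let $A:C\to H$ be continuous and monotone. Let $z\in F(T)\cap VI(C,A)$ and $\epsilon>0$. There are a $C^\infty$ pseudo-contractive $\tilde T:H\to C$ and a mapping $\tilde A$, analytic near $C$ and monotone on $C$, which differ from $T$ and $A$ by at most $\epsilon$ on $C$ and satisfy*

$$F(\tilde T)=VI(C,\tilde A)=\{z\}.$$

*For all $x\in H$ and $r>0$, their resolvents satisfy*

$$\|\tilde T_rx-T_rx\|\le r\epsilon,\qquad\|\tilde F_rx-F_rx\|\le r\epsilon.$$

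*Proof.* Take $\tilde A$ and $\tilde T$ from Corollaries 3.3 and 3.4. The point $z$ solves both new problems, and strict monotonicity of $\tilde A$ and $I-\tilde T$ gives uniqueness. For $u=F_rx$ and $\tilde u=\tilde F_rx$, adding the two inequalities (1.3) gives

$$\|\tilde u-u\|^2\le r\langle\tilde u-u,Au-\tilde A\tilde u\rangle\le r\langle\tilde u-u,Au-\tilde Au\rangle\le r\epsilon\|\tilde u-u\|.$$

The same argument applies to $I-T$. □

We also record two consequences of Theorem 3.1 alone.

**Corollary 3.6.** *Let $H$ be any real Hilbert space and $Y$ any real Banach space.*

(1) *Every $L$-Lipschitz mapping $H\to Y$ is a uniform limit on $H$ of analytic $L$-Lipschitz mappings.*

(2) *If $U\subset H$ is open, and $f:U\to Y$ and $\delta:U\to(0,\infty)$ are continuous, there is an analytic $g:U\to Y$ with $\|g-f\|<\delta$.*

*Proof.* For (1), let $f$ be $L$-Lipschitz; we may assume $L>0$. For $\kappa\in(0,1)$, the mapping $f\circ(I-\kappa Q)$ is within $L\kappa$ of $f$. By (3.10), its local Lipschitz constant is less than $L$ at every point. Apply Theorem 3.1(a) with $\ell\equiv L$ and $\delta\equiv\kappa$. For (2), combine Theorem 3.1(a) with Lemma 2.2 for $X_0=X=U$. □

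**Remark 3.7.** Four natural strengthenings of these results are false.

(1) *The approximants cannot always be Lipschitz on bounded sets.* On the closed unit ball of $\ell_2$, put

$$(Ax)_n=\min\{\tfrac14,\ n(x_n-\tfrac12)_+\}.$$

This mapping is monotone. It is continuous, since locally only finitely many of its coordinates are nonzero. The pseudo-contraction $T=I-A$ maps the ball into itself. The values of $A$ at $\frac12e_n$ and $(\frac12+\frac1{4n})e_n$ are at distance $1/4$. Hence $A$ and $T$ are at uniform distance at least $1/8$ from every uniformly continuous mapping.

(2) *Even for a metric projection, the approximants cannot always have uniformly continuous derivatives.* We use a symmetrization argument of the kind found in [18,19]. Let $g$ have a uniformly continuous derivative on the open unit ball of $\ell_2$, and suppose that $\|g(x)-x_+\|\le c$ there. Restrict and project $g$ to $\mathbb R^{3n}$, and average its conjugates by coordinate permutations. The result, still denoted by $g$, commutes with permutations and retains the bound $c$ and the modulus of continuity of the derivative.

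Let $x$ have $n$ coordinates equal to each of $-s,0,s$, where $s=1/(2\sqrt n)$. Then $g(x)$ takes constant values $g_-,g_0,g_+$ on the three blocks. Transposing indices $i,j$ from different blocks gives, as $n\to\infty$,

$$Dg(x)(e_i-e_j)=\frac{g_i(x)-g_j(x)}{x_i-x_j}(e_i-e_j)+o(1).$$

Sum this cyclically over one index from each block, and take the coordinate belonging to the middle block. We get $g_+-2g_0+g_-=o(s)$. But each of $|g_+-s|$, $|g_0|$ and $|g_-|$ is at most $2cs$. Thus $c\ge1/8$.

(3) *The constant $\epsilon$ in Corollary 3.3 cannot be replaced by an arbitrary positive continuous function.* A similar obstruction for convex functions appears in [20]. Let $A(x_1,x_2)=((x_1)_+,0)$ on $\mathbb R^2$. Suppose that $\tilde A$ is $C^1$ and monotone, and that $\tilde A-A\to0$ at infinity. Its second component is nondecreasing in $x_2$ and tends to zero at both ends, so it vanishes. Positive semidefiniteness of the symmetric part of $D\tilde A$ then forces $\partial_2\tilde A_1=0$. Hence $\tilde A=A$, which is not $C^1$.

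(4) *In Corollary 3.3, one cannot always take $U=H$.* Let $C=\mathbb R\times\{0\}$ and $A(t,0)=(0,t^2)$. If $\tilde A$ is defined at $(0,1)$ and $\tilde A-A$ is bounded on $C$, then

$$\langle\tilde A(0,1)-\tilde A(t,0),\ (-t,1)\rangle=-t^2+O(1+|t|),$$

which is negative for large $t$.

**Remark 3.8.** By Remark 3.7(1), the continuous classes used in [3,4] are in general larger than the uniform closures of the Lipschitz classes. By Corollary 3.3, as classes of mappings $C\to H$, they are exactly the uniform closures of their analytic members. Corollary 3.6(1) extends the Hilbert space theorem of [11] to vector-valued mappings and nonseparable domains. For Hilbert domains, it also removes the factor in the Lipschitz constant in [12]. Corollary 3.6(2) removes separability from the Hilbert space case of Kurzweil's theorem [9]. For self-mappings, we have proved $C^\infty$ rather than analytic approximation, and uniformity only when the range is bounded. The approximants retain one prescribed solution, not the whole solution set.
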